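# Best-response cycles and correlated equilibrium in random games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In most large games, the best-response dynamic with a fixed cyclic order of play ends in a cycle. We ask whether the distribution of play along that cycle is an equilibrium. Suppose that payoffs are drawn independently from an atomless sub-Gaussian distribution and that all players have the same number of actions. With four or more players, the cycle is an exact correlated equilibrium with probability tending to one as the number of players or actions grows. With two or three players, this probability tends to zero. For a fixed number of players with unequal numbers of actions, we locate the threshold between the two behaviors. When the order of play is random, three players are enough: for any fixed number of players greater than two, every stationary distribution of the dynamic is a correlated equilibrium with probability tending to one as the number of actions grows.

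## 1. Introduction

The best-response dynamic is usually judged by whether it reaches a pure Nash equilibrium, and by this standard it often fails. Heinrich et al. (2023) draw a game at random and compare two playing sequences. Under the *clockwork* sequence, in which players move in a fixed cyclic order, they show that the probability of reaching a pure Nash equilibrium vanishes in large games. The *random* sequence does better. In games with two actions and many players, it finds a pure Nash equilibrium with high probability if there is one (Amiet et al., 2021). But about a fraction $1/e$ of large games have none (Rinott and Scarsini, 2000).

Later work has refined this picture. Johnston et al. (2023, 2026) determine how often every pure Nash equilibrium can be reached from every non-equilibrium profile. For two players, Mimun et al. (2024) treat correlated payoffs, and Karelas et al. (2026) describe the number and lengths of best-response cycles. These results concern which action is best in each situation. They do not say how well the players do when play never settles.

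In this paper we ask whether the long-run distribution of play is a *correlated equilibrium* (Aumann, 1974). Equivalently, could a player have gained by replacing every use of one action with some other action? To our knowledge, this has not been studied in random games. The standard procedures that approach correlated equilibrium, calibrated learning (Foster and Vohra, 1997) and regret matching (Hart and Mas-Colell, 2000), randomize and keep statistics of the whole past. The clockwork dynamic does neither.

In a given game, there is no reason for the answer to be yes. The recurrent behavior of best responses, called a sink equilibrium by Goemans et al. (2005), can be very poor. In the game in Figure 1 of Heinrich et al. (2023), for example, player 2 averages $5/3$ along the clockwork cycle, although either of her actions would have averaged $5/2$ against the same play.

We find that the typical answer depends on the number of players $n$. The table gives the limiting distribution of play, with high probability, when $n$ is fixed, each player has $m\to\infty$ actions, and payoffs are i.i.d., atomless and sub-Gaussian.

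| | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| clockwork | only coarse correlated | only coarse correlated | correlated |
| random | only coarse correlated | correlated | correlated |

These equilibria are exact. Thus the cycles that keep the clockwork dynamic from a Nash equilibrium are usually correlated equilibria when $n\ge4$. The choice between the two playing sequences changes the outcome in the table only when $n=3$.

The mechanism is as follows. A player adopts an action when it is best, and abandons it when another action is best. The first effect always favors the action played, while the second is spread over all the alternatives. An action that is adopted often enough therefore beats every fixed replacement. A clockwork cycle typically contains on the order of $m^{(n-1)/2}$ turns per player, and on the order of $m\log m$ turns are needed to use every action often enough. Three players fall short by a logarithm.

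Our clockwork proofs build on the random-walk coupling and the birthday bound of Heinrich et al. (2023). We extend the coupling to the payoffs that players receive between their turns. For the random sequence, we show that every stationary distribution supported away from the pure Nash equilibria is well spread out. There we borrow the device of bounding moments through several independent walks, used for random digraphs by Bordenave et al. (2018).

Section 2 gives definitions. Section 3 states the results, including the time needed to reach equilibrium. All proofs are in the appendix.

## 2. Best-response dynamics and correlated equilibrium

### 2.1. Games

There are $n\ge2$ players. Player $i$ has action set $[m_i]=\{1,\dots,m_i\}$, with $m_i\ge2$. An *environment* $e$ for $i$ lists the actions of the other players. Her payoff from action $a$ is $U_i(a,e)$, and we call the vector $U_i(\cdot,e)$ her *row* at $e$. Her best response $b_i(e)$ is the position of its largest entry. A profile at which everyone plays a best response is a pure Nash equilibrium (PNE).

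### 2.2. Correlated equilibria

For a distribution $\pi$ on profiles, the *gain* of player $i$ from playing $a$ rather than $a'$ is
$$\Gamma_i(a,a')=\sum_e\pi(a,e)\,[U_i(a,e)-U_i(a',e)].$$
The distribution is a *correlated equilibrium* (CE) if all gains are non-negative. We call it *strict* if $\Gamma_i(a,a')>0$ for all $i$ and all $a\ne a'$. It is a *coarse correlated equilibrium* if $\sum_a\Gamma_i(a,a')\ge0$ for all $i$ and $a'$.

### 2.3. Best-response dynamics

Play starts at a uniformly random profile $\mathbf A^0$. At time $t\ge1$, player $s(t)$ plays her best response and the others keep their actions, which gives $\mathbf A^t$. Under the clockwork sequence, $s(t)\equiv t\pmod n$. Under the random sequence, the $s(t)$ are independent and uniform on $[n]$.

### 2.4. Convergence

Let $\mu_t$ be the empirical distribution of $\mathbf A^1,\dots,\mathbf A^t$. Every time step counts, including those at which the mover keeps her action. The limit $\mu_\infty=\lim_t\mu_t$ exists almost surely. For the clockwork sequence it is the average over the limit cycle. For the random sequence it is the stationary distribution of the closed communicating class that the Markov chain $(\mathbf A^t)$ enters.

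### 2.5. Random games

Throughout, all payoffs are drawn independently from a fixed atomless distribution $\mathbb P$. Best responses are then almost surely unique, and they are independent and uniform.

We call $\mathbb P$ *sub-Gaussian* if, after a positive affine change of units, $\mathbb E e^{\lambda U}\le e^{\lambda^2/2}$ for all real $\lambda$. Normal and bounded distributions qualify. Such a change of units affects neither the dynamic nor the equilibria.

## 3. Theoretical results

Let $m^*=\max_i m_i$, let $q_i=\prod_{j\ne i}m_j$, and set
$$q=\min_i q_i,\qquad \Lambda=\sum_i\frac1{q_i},\qquad \theta=\frac{m^*\log m^*}{\sqrt q}.$$
Heinrich et al. (2023) show that $q$ governs clockwork convergence to a PNE. For convergence to a CE, the corresponding parameter is $\theta$.

### 3.1. Games with $n>3$ players

The first two theorems hold for every $n\ge2$, but $\theta$ can tend to zero only when $n>3$.

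**Theorem 1.** *Let $\mathbb P$ be sub-Gaussian. There is a constant $C=C(\mathbb P)$ such that, for all $n$ and $m_1,\dots,m_n$, the clockwork dynamic satisfies*
$$\Pr[\mu_\infty\text{ is not a strict CE}]\le Cn^5\theta .$$
*In particular, if $n\ge4$ and every player has $m$ actions, this probability tends to zero as $n+m\to\infty$.*

The second statement follows from the first because in that case $m\le q^{1/3}$ and $n\le1+\log_2q$.

For fixed $n$, the dependence on $\theta$ is sharp. Let $\Phi$ be the standard normal distribution function, and define
$$\Psi(x)=\sqrt{2\pi}\int_0^x(1-\Phi(y))\,dy .$$
This function is concave, increases from $0$ to $1$, and has $\Psi'(0)=\sqrt{\pi/2}$.

**Theorem 2.** *Fix $n\ge2$, let $q\to\infty$, and consider the clockwork dynamic.*

*(a) If $\theta\to\infty$, then $\Pr[\mu_\infty\text{ is a CE}]\to0$.*

*(b) If $\min_i m_i\to\infty$, then*
$$\Pr[\mu_\infty\text{ is not a CE}]\ge(1-o(1))\,\Psi\big(\sqrt\Lambda\,m^*\log m^*\big).$$
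*If in addition $\mathbb P$ is sub-Gaussian and unbounded above, the ratio of the two sides tends to one.*

We make three comments. (i) Part (a) and the lower bound in (b) hold for every atomless distribution. (ii) With normal payoffs, a fixed $n\ge4$, and $m$ actions each, the probability of not converging to a CE is asymptotically
$$\sqrt{\frac{\pi n}{2}}\;\frac{\log m}{m^{(n-3)/2}} .$$
(iii) Unequal action sets exhibit the whole transition. Suppose that three players have $m$ actions and a fourth has $m^*$, where $m^*\log m^*\sim x\,m^{3/2}$ for some $x>0$. With normal payoffs, the probability of converging to a CE tends to $1-\Psi(x)$.

The empirical distribution becomes an equilibrium long before play starts to cycle. Let $T_{\rm CE}=\sup\{t:\mu_t\text{ is not a CE}\}$, with $\sup\emptyset=0$.

**Theorem 3.** *Let $\mathbb P$ be sub-Gaussian, and consider the clockwork dynamic with $n\ge4$ players and $m$ actions each. There is $C=C(\mathbb P)$ such that*
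$$\Pr[T_{\rm CE}\le Cn^3m\log(nm)]\to1\qquad\text{as }n+m\to\infty.$$
*If $n$ is fixed and $\mathbb P$ is also unbounded above, then $T_{\rm CE}/(nm\log m)\to1$ in probability.*

In almost all 2-action games, the dynamic therefore finds an exact CE after looking at $O(n^3\log n)$ payoffs. In the worst case, a deterministic algorithm needs exponentially many payoff queries to find even an approximate one (Hart and Nisan, 2018).

### 3.2. Games with $n\le3$ players

If $n\le3$, then $q\le(m^*)^2$ and so $\theta\ge\log m^*$. Theorem 2(a) gives the following.

**Corollary 1.** *For $n\in\{2,3\}$ and any atomless $\mathbb P$, the probability that the clockwork limit $\mu_\infty$ is a CE tends to zero as $q\to\infty$.*

A weaker equilibrium property survives.

**Proposition 1.** *Let $\mathbb P$ be sub-Gaussian, fix $n\ge2$, and give every player $m\to\infty$ actions. With probability tending to one, the clockwork limit $\mu_\infty$ is a coarse correlated equilibrium.*

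With two players, the random sequence visits the same profiles as the clockwork sequence with the same first mover. Its expected holding time is the same at every profile of a cycle, so the two limits agree. With three players, the sequences behave differently.

**Theorem 4.** *Let $\mathbb P$ be sub-Gaussian, fix $n\ge3$, and give every player $m\to\infty$ actions. With probability tending to one, every closed communicating class of the random sequence dynamic either is a single PNE or has a stationary distribution that is a strict CE.*

In such a game every stationary distribution is a CE, and $\mu_\infty$ is almost surely a CE from every initial profile. The theorem covers almost all of the games that have no PNE.

We leave open the random sequence with $n\to\infty$, and the sharp constants in Theorems 2(b) and 3 for payoffs that are bounded above.

## Appendix A. Proofs

Sections A.1–A.3 concern the clockwork sequence. The letters $c$ and $C$ denote positive constants that depend only on $\mathbb P$, and also on $n$ when $n$ is fixed. "With high probability" means with probability tending to one. Sub-Gaussian payoffs are normalized as in Section 2.5.

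### A.1. Proof of Theorem 1

We describe a coupling, state three lemmas, and deduce the theorem. The lemmas are proved in Section A.3.

**The walk.** Extend $s$ periodically to all integers. For $t\ge1-n$, let $R_t$ be an independent row of $m_{s(t)}$ draws from $\mathbb P$, and let $X_t=\arg\max R_t$. The $X_t$ are independent and uniform. Let $\mathbf X^t$ be the profile formed by $X_{t-n+1},\dots,X_t$, and let $H_i^t$ be the environment of player $i$ in it. The mover's environment is
$$E_t=H^t_{s(t)}=(X_{t-n+1},\dots,X_{t-1}).$$
Let $F$ be the first $t$ such that $E_t=E_{t-nk}$ for some $k\ge1$ with $t-nk\ge1$. This $k$ is unique. Call it $K$, and put $S=F-nK$. Note that $F\le n(q+1)$.

**Ideal rows.** A *round* of player $i$ is an interval $\{t,\dots,t+n-1\}$ with $t\ge1$ and $s(t)=i$. During it she plays $X_t$, and her environment passes from $E_t$ to $E_{t+n}$. Take an independent supply of auxiliary rows $R_{i,\tau}$. Her *ideal row* at a time $\tau$ in this round is

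- $R_t$, if $H_i^\tau=E_t$;
- $R_{t+n}$, if $H_i^\tau=E_{t+n}\ne E_t$;
- $R_{i,\tau_0}$ otherwise, where $\tau_0$ is the first time in the round with the same environment.

In the third case we call $\tau$ *intermediate* for $i$.

**The game.** For $1\le t<F$, give player $s(t)$ the row $R_t$ at $E_t$. Any other environment of a player $i$ that occurs at an intermediate time before $F$ receives the ideal row of the first such time. Draw all remaining rows independently.

Before time $F$, the walk reveals a new independent row at each turn, just as the dynamic does when payoffs are revealed on demand. Given all the $R_t$, the other rows of the game are distinct members of an independent supply. The game therefore has the required distribution and is independent of $\mathbf X^0$. The dynamic started at $\mathbf X^0$ has $\mathbf A^t=\mathbf X^t$ for $t<F$, and $\mathbf A^F=\mathbf A^S$. Hence $\mu_\infty$ is the average over the times in $[S,F)$.

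The *gain over a set of times*, for given $i,a,a'$, is the sum of $U_i(a,\cdot)-U_i(a',\cdot)$ over the times in the set at which $i$ plays $a$. The *ideal gain* is the same sum computed along the walk with ideal rows.

For $1\le\tau<F$, call $(i,\tau)$ *exceptional* if $H_i^\tau=H_i^{\tau'}$ for some $1\le\tau'<F$ with $|\tau-\tau'|\ge n$.

**Lemma 1.** *Let $\tau$ lie in a round of $i$ that starts at a time $t<F-n$. If $(i,\tau)$ is not exceptional, then $i$'s row at $H_i^\tau$ equals her ideal row at time $\tau$.*

A block of $k$ consecutive rounds of a player is *$h$-good* if, for all $a\ne a'$, her ideal gain is at least $hk/m^*$ over the block and over every extension of it by subsequent rounds. Let $\beta_h(k)$ be the supremum, over players and deterministic starting times, of the probability that the block is not $h$-good.

**Lemma 2.** *Let $\mathbb P$ be sub-Gaussian.*

*(a) There is $h_0=h_0(\mathbb P)>0$ such that $\beta_{h_0}(k)\le C(nm^*)^2\exp\{-ck/(n^2m^*)\}$.*

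*(b) Let $\mathbb P$ also be unbounded above, and fix $n$ and $\varepsilon\in(0,1/2)$. There is $h>0$ such that, once $\min_im_i$ is large enough, $\beta_h(k)\le5m^*\exp\{-(1-\varepsilon)k/m^*\}$ for all $k\ge m^*\log m^*$.*

Define
$$\rho(L)=\exp\Big\{-\frac{\max(L/n-10,\,0)^2}{2q}\Big\},$$
so that $\sum_{L\ge1}L^j\rho(L)\le C(n\sqrt q)^{j+1}$ for $j=0,1,2$. Let $Z$ be the number of exceptional pairs $(i,\tau)$ with $S+n\le\tau\le F-n$.

**Lemma 3.** *For all $L,u,k\ge1$:*

*(a) $\Pr[F\ge L]\le\rho(L)$, and $\Pr[S=u,K=k]\le\rho(u+nk)/q$. Hence $\Pr[K=k]\le Cn/\sqrt q$.*

*(b) If the event $\mathcal D$ is determined by $(R_t)_{t\ge u}$ and the auxiliary rows, then $\Pr[S=u,K=k,\mathcal D]\le\rho(u)\Pr[\mathcal D]/q$.*

*(c) $\mathbb E[Z/K]\le Cn^4/\sqrt q$.*

*Proof of Theorem 1.* The game, together with the rows $R_t$ and $R_{i,t}$ for $t\le n(q+2)$, has at most $(m^*)^{Cn}$ entries. So with probability at least $1-1/q$, all of them have absolute value at most
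$$B=C\sqrt{n\log m^*}.$$
Work on this event. Suppose that $J\subseteq[1,F)$ consists of some rounds of $i$ that start before $F-n$, together with at most $3n$ other times. If those rounds contain $z$ exceptional times for $i$, Lemma 1 gives
$$\text{gain over }J\ \ge\ \text{ideal gain over the rounds}-4Bz-6nB.\tag{1}$$

Call a round *inner* if it starts in $[S+n,F-2n)$. When $K\ge3$, each player has $K-3$ inner rounds. Choose $h>0$ and an integer $k_0\ge6$ with $hk_0\ge24nBm^*$. Suppose that $K>k_0$, that each player's block of inner rounds is $h$-good, and that $Z/K<h/(16Bm^*)$. By (1), every gain over $[S,F)$ with $a\ne a'$ then exceeds
$$\frac{hK}{2m^*}-\frac{hK}{4m^*}-\frac{hK}{4m^*}=0.$$

The goodness of a block starting at or after $u+n$ is determined by $(R_t)_{t\ge u}$ and the auxiliary rows. Lemma 3(b), Lemma 3(c) and Markov's inequality therefore give
$$\Pr[\mu_\infty\text{ is not a strict CE}]\le\Pr[K\le k_0]+\frac{Cn^2}{\sqrt q}\sum_{k>k_0}\beta_h(k-3)+\frac{Cn^4Bm^*}{h\sqrt q}+\frac1q.\tag{2}$$
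Take $h=h_0$ and $k_0=\lceil Cn^2m^*\log(nm^*)\rceil$ with $C$ large. The sum in (2) is at most $1$ by Lemma 2(a), and $\Pr[K\le k_0]\le Cnk_0/\sqrt q$ by Lemma 3(a). Each term is at most $Cn^5\theta$. ∎

### A.2. Proofs of Theorems 2 and 3 and Proposition 1

We need two more lemmas. The first shows that $K$ has the same limit law as the cycle length of a random mapping (Harris, 1960). The two-player case with equal action sets is covered by Heinrich et al. (2023).

**Lemma 4.** *If $n$ is fixed and $\min_im_i\to\infty$, then $\Pr[K\le k]=(1+o(1))\Psi(k\sqrt\Lambda)$, uniformly over integers $k\ge1$.*

**Lemma 5.** *Fix $n$ and $M$, and let $q\to\infty$. Uniformly over $u,k$ with $\log q\le k\le m^*\log m^*$ and $u+nk\le M\sqrt q$,*
$$\Pr[S=u,\ K=k,\ \mu_\infty\text{ is a CE}]=o(1/q).$$

*Proof of Theorem 2.* Note that $m^*\to\infty$. Put $k^*=\lfloor m^*\log m^*\rfloor$ and $\bar\theta=\min(1,\theta)$. We claim that
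$$\Pr[K\le k^*,\ \mu_\infty\text{ is a CE}]=o(\bar\theta).\tag{3}$$
By Lemma 3(a), $\Pr[K<\log q]=O(\log q/\sqrt q)=o(\bar\theta)$. For fixed $M\ge1$, Lemma 5 covers at most $M^2q\bar\theta$ pairs $(u,k)$, and these contribute $o(\bar\theta)$. The remaining pairs contribute at most
$$\frac1q\sum_{L>M\sqrt q}\min(L,k^*)\rho(L)\le\varepsilon_M\bar\theta,$$
where $\varepsilon_M\to0$ as $M\to\infty$. This proves (3).

If $\theta\to\infty$, then $\Pr[K>k^*]\le\rho(nk^*)\to0$, and (a) follows from (3).

For (b), put $x=\sqrt\Lambda\,m^*\log m^*$. Since $\theta\le x\le\sqrt n\,\theta$, the quantity $\Psi(x)$ has the same order as $\bar\theta$. The lower bound follows from (3) and Lemma 4.

The matching upper bound is trivial when $\theta\to\infty$. Passing to subsequences, we may assume that $\theta$ is bounded. Apply (2) with $h$ from Lemma 2(b) and $k_0=\lceil(1+2\varepsilon)m^*\log m^*\rceil$. This choice is eventually allowed because $B=O(\sqrt{\log m^*})$. As $(1-\varepsilon)(1+2\varepsilon)>1$, the sum in (2) is $O(m^*)$, so the last three terms are $o(\theta)$. By Lemma 4 and concavity, the first term is at most $(1+2\varepsilon+o(1))\Psi(x)$. Now let $\varepsilon\to0$. ∎

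*Proof of Theorem 3.* Here $q\to\infty$, $m\le q^{1/3}$, and both $n$ and $B$ are $q^{o(1)}$. Let $k_0=\lceil Cn^2m\log(nm)\rceil$ with $C$ large, and let $t_0=n(k_0+1)$. Let $Z_t$ count the exceptional pairs $(i,\tau)$ with $\tau\le t$. Three events hold with high probability.

(i) For every player and every $k\ge k_0$, her first $k$ rounds form an $h_0$-good block. This follows from Lemma 2(a) and a union bound.

(ii) $S>t_0$. Indeed, Lemma 3(a) gives $\Pr[S\le t_0]\le Ct_0/\sqrt q\to0$.

(iii) $Z_t\le tq^{-2/5}$ for all $t$. To see this, put $L=\lceil n\sqrt q\log q\rceil$, so that $F\le L$ with high probability. On that event,
$$\sup_t\frac{Z_t}{t}\le\sum_i\ \sum_{\tau,\tau'\le L,\ |\tau-\tau'|\ge n}\frac{\mathbf 1\{H_i^\tau=H_i^{\tau'}\}}{\tau}.$$
The right side has mean at most $nL(1+\log L)/q=q^{-1/2+o(1)}$, and Markov's inequality applies.

For $t_0\le t<F$, apply (1) to $J=[1,t]$ and the first $k=\lfloor t/n\rfloor-1$ rounds of each player. Every gain with $a\neq a'$ is at least
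$$h_0k/m-4Btq^{-2/5}-6nB>0.$$
For $t\ge F$, the gain over $[1,t]$ is the gain over $[1,t']$, for some $t'\in[S,F)$, plus a positive multiple of the gain over the cycle. With high probability both are positive, by (ii) and Theorem 1. Thus $T_{\rm CE}\le t_0$.

Now fix $n$ and let $\mathbb P$ be unbounded above. Put $k_1=\lceil(1+2\varepsilon)m\log m\rceil$. By Lemma 2(b), with high probability each player's ideal gains over her first $k$ rounds are at least $h\log m$ for all $k\ge k_1$. Also $Z_{t_0}=0$ by (iii), and $6nB=o(\log m)$. So (1) covers the times between $n(k_1+1)$ and $t_0$, and $T_{\rm CE}\le n(k_1+1)$.

For the lower bound, let $k=\lfloor m\log m\rfloor$. The first $k$ rounds of player 1 make up $[1,nk]$. By the claim in the proof of Lemma 5, one of her ideal gains over them is negative with high probability. By (ii), (iii) and Lemma 1, it equals the true gain. Hence $T_{\rm CE}\ge nk$. ∎

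*Proof of Proposition 1.* Fix $i$ and $a'$, and sum the gains over $a$. Repeat the proof of Lemma 2(a) for the rounds with $X_t\ne a'$, using $d(V)=V(X_t)-V(a')$ in the round that starts at $t$. Among $k$ rounds, at least $k/4$ are of this kind, except with probability $e^{-ck}$. So the summed ideal gain is at least $ck$ for every $a'$, except with probability $Cme^{-ck}$.

Inequality (1) also holds for the summed gain, because each time contributes to only one $a$. The derivation of (2), with this margin and $k_0=\lceil\log^2m\rceil$, bounds the failure probability by $O(\log^2m/\sqrt q)$. This tends to zero since $q\ge m$. ∎

### A.3. Lemmas

*Proof of Lemma 1.* The statement holds by construction unless $\tau=t+j$ is intermediate. In that case, it suffices to show that $H_i^\tau\ne H_i^{\tau'}$ for every $\tau'\in[1,F)$ outside the round. This is assumed when $|\tau-\tau'|\ge n$.

Number the other players $1,\dots,n-1$ in the order in which they move after $i$. Then $H_i^\tau$ agrees with $E_{t+n}$ on players $1,\dots,j$, and with $E_t$ on the rest. If $t+n\le\tau'<\tau+n$, then $H_i^{\tau'}$ agrees with $E_{t+n}$ on players $j+1,\dots,n-1$, so equality would force $H_i^\tau=E_{t+n}$. If $\tau-n<\tau'<t$, then $H_i^{\tau'}$ agrees with $E_t$ on players $1,\dots,j$, so equality would force $H_i^\tau=E_t$. Both are impossible at an intermediate time. ∎

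*Proof of Lemma 2.* Fix $i$ and $a\ne a'$, and write $d(V)=V(a)-V(a')$ for a row $V$. Let $\zeta_m>0$ be distributed as $d(V)$ for a row of length $m$ conditioned on $\arg\max V=a$. Under this conditioning, $V(a)$ is the maximum of $m$ draws, and the law of $V(a')$ is within $1/m$ of $\mathbb P$ in total variation.

Thus $\zeta_m$ converges in distribution to $u^*-U$, where $u^*\le\infty$ is the top of the support and $U\sim\mathbb P$. This limit is almost surely positive, since $\mathbb P$ is atomless. So for every $\delta>0$ there is $\gamma>0$ with
$$\Pr[\zeta_m<4\gamma]\le\delta\qquad\text{for all }m\ge2.\tag{4}$$
If $u^*=\infty$, the inequality in (4) holds for any given $\gamma$ and $\delta$ once $m$ is large.

Condition on the actions of the other players in the walk. This fixes which ideal row $i$ uses at each time. From the start of the block, reveal her rows in order: $R_t$, the auxiliary rows of that round, $R_{t+n}$, and so on. A round with $X_t=a$ contributes
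$$\alpha\,d(R_t)+\sum_Vw_V\,d(V)$$
to the ideal gain. Here $\alpha\ge1$, the sum is over $R_{t+n}$ and the round's auxiliary rows, and the non-negative weights $w_V$ total at most $n$.

Consider the first $N$ rounds with $X_t=a$. Their values $d(R_t)$ are independent copies of $\zeta_{m_i}$. So the first terms total at least $2\gamma N$, except with probability $2^N\delta^{N/2}$.

In the second terms, each weight is known before its row is revealed, $\mathbb Ee^{\lambda d(V)}\le e^{\lambda^2}$, and the squared weights total at most $n^2N$. By the exponential supermartingale bound, these terms total less than $-\gamma N$ with probability at most $e^{-\gamma^2N/(4n^2)}$.

The ideal gain over the $N$ rounds is therefore at least $\gamma N$, except with probability $2e^{-\kappa N}$, where
$$\kappa=\min\Big\{\frac12\log\frac1{4\delta},\ \frac{\gamma^2}{4n^2}\Big\}.$$
The number of rounds in the block with $X_t=a$ stochastically dominates $\mathrm{Bin}(k,1/m^*)$. For $\eta\in(0,1)$ and $\delta<1/4$, Chernoff's bound and a union bound over $a$, $a'$ and $N\ge\eta k/m^*$ give
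$$\beta_{\gamma\eta}(k)\le m^*e^{-(1-\eta+\eta\log\eta)k/m^*}+\frac{2(m^*)^2}{1-e^{-\kappa}}\,e^{-\kappa\eta k/m^*}.$$
For (a), take $\eta=1/2$, $\delta=1/(4e^2)$, and $\gamma$ from (4). For (b), choose $\eta$ with $1-\eta+\eta\log\eta\ge1-\varepsilon$, and then $\gamma$ and $\delta$ with $\kappa\eta\ge2$. ∎

In the next three proofs, given $u$ and $k$, we write $L=u+nk$ and $\mathcal C=\{E_u=E_L\}$. Then
$$\{S=u,K=k\}=\mathcal C\cap\{F\ge L\}.$$
The environment $E_u$ uses draws made before $u$, and $E_L$ uses draws made after $u$. So $\mathcal C$ has probability $1/q_{s(u)}\le1/q$, and it is independent of $(R_t)_{t\ge u}$ and the auxiliary rows. Fix a player $i^*$ with $m^*$ actions.

*Proof of Lemma 3.* For any $L$, if $F\ge L$ then the environments of $i^*$ at her turns before $L$ are distinct. They use disjoint sets of the $X_t$, and each is uniform on a set of size $q$.

A window of at most $n$ consecutive $X_t$ meets at most two of these environments. Given up to four windows, at least $L/n-9$ of the environments avoid them. Since $j\ge1$ uniform samples from $q$ values are distinct with probability at most $e^{-(j-1)^2/(2q)}$, these environments are distinct with probability at most $\rho(L)$, independently of the windows.

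Part (a) follows by using no window, and then the windows of $E_u$ and $E_L$. For (b), use the turns before $u$ and the window of $E_u$. The resulting distinctness event, $\mathcal C$, and $\mathcal D$ are independent.

For (c), fix $i$, a time $\tau\in[u+n,L-n]$, and a time $\tau'<L$ with $|\tau-\tau'|\ge n$. The draws in $H_i^\tau$ appear in none of $H_i^{\tau'}$, $E_u$ and $E_L$. Using these four windows,
$$\Pr[S=u,\ K=k,\ H_i^\tau=H_i^{\tau'}]\le\rho(L)/q^2.$$
There are at most $n^2kL$ triples $(i,\tau,\tau')$, and at most $L/n$ pairs $(u,k)$ for each $L$. Hence
$$\mathbb E[Z/K]\le\frac n{q^2}\sum_LL^2\rho(L)\le\frac{Cn^4}{\sqrt q}.\qquad∎$$

*Proof of Lemma 4.* We use the following form of Theorem 1 of Arratia et al. (1989). Suppose that each event in a finite family has a neighborhood containing it, and is independent of the collection of events outside that neighborhood. Let $\lambda$ be the sum of the probabilities of the events. Then the probability that none occurs is within $b_1+b_2$ of $e^{-\lambda}$. Here $b_1$ sums the products of probabilities over ordered pairs of neighbors, and $b_2$ sums the joint probabilities over ordered pairs of distinct neighbors.

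Fix $M$ and let $L\le M\sqrt q$. Consider the events $\{E_t=E_{t'}\}$ with $1\le t<t'\le L$ and $t\equiv t'\pmod n$. Two are neighbors if an index of one is within $n$ of an index of the other. There are $O(L^3)$ pairs of neighbors, and $\lambda=\Lambda L^2/(2n^2)+o(1)$.

Each event imposes one equality between two draws of each non-moving player. Two different equalities between independent uniform draws are independent. So two distinct events are independent unless they share an equality. Only $O(L^2)$ pairs share one, and each such pair has joint probability at most $1/(q\min_im_i)$. Thus $b_1+b_2=o(1)$, and
$$\Pr[F>L]=e^{-\Lambda L^2/(2n^2)}+o(1).$$

Now take $L=u+nk\le M\sqrt q$ and condition on $\mathcal C$. The draws $X_t$ with $t\le L-n$ remain independent and uniform, while $X_{L-l}=X_{u-l}$ for $1\le l<n$. In particular, the probability of $\{F>L-n+1\}$ is unchanged.

Consider a repeat $E_t=E_{t-nj}$ with $L-n+1<t<L$. If $j=k$, it requires $X_{L-n}=X_{u-n}$, which has probability $o(1)$. If $j\ne k$, it equates two independent draws for each non-moving player, which has probability at most $1/q$. There are $O(L)$ such repeats to consider. Hence, uniformly,
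$$\Pr[S=u,K=k]=\frac{e^{-\Lambda(u/n+k)^2/2}+o(1)}{q_{s(u)}}.$$

Any $n$ consecutive values of $1/q_{s(u)}$ add up to $\Lambda$. Sum over $u$, bound the terms with $L>M\sqrt q$ by Lemma 3(a), and let $M\to\infty$. This gives, uniformly in $k$,
$$\Pr[K=k]=\Lambda\int_k^\infty e^{-\Lambda y^2/2}\,dy+o(\sqrt\Lambda)=\sqrt\Lambda\,\big(\Psi'(k\sqrt\Lambda)+o(1)\big).$$
Summing over $k$ proves the lemma when $k\sqrt\Lambda$ is bounded. The rest follows from monotonicity and $\Psi(\infty)=1$. ∎

*Proof of Lemma 5.* We first prove a claim about the walk.

*Claim.* Take $k$ consecutive rounds of $i^*$, where $k\to\infty$ and $k\le m^*\log m^*$. With high probability, one of them, neither the first nor among the last two, has an action $a$ that is used in none of the others and a negative ideal gain against some $a'$.

Let $Y$ count the rounds whose action is used only once. Then $\mathbb EY=k(1-1/m^*)^{k-1}$. This is at least $k/e$ when $k\le m^*$, and at least $(1-o(1))\log m^*$ otherwise. Also $\mathbb E[Y(Y-1)]\le(\mathbb EY)^2/(1-1/m^*)$. By Chebyshev's inequality, $Y\to\infty$ in probability.

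Fix $w$. Using only the actions of $i^*$, we can with high probability select $w$ such rounds, avoiding the three excluded rounds and with no two adjacent. In a selected round starting at $t$, put $a=X_t$ and $a'=X_{t+n}$, so that $a'\ne a$.

With probability at least $2^{-(n-1)}$, independently across the selected rounds, every other player changes action during the round. Its ideal rows are then $R_t$, $n-2$ distinct auxiliary rows, and $R_{t+n}$. Given all actions, their contributions are independent. The first is distributed as $\zeta_{m^*}$, the last as $-\zeta_{m^*}$, and the others are symmetric. The total is symmetric and almost surely non-zero, so it is negative with probability $1/2$.

Different selected rounds use different rows. The claim therefore fails with probability at most $(1-2^{-n})^w+o(1)$, and $w$ is arbitrary.

To prove the lemma, condition on $\mathcal C$ and consider the $k$ rounds of $i^*$ that start in $[u,L)$. The argument just given uses only $(R_t)_{t\ge u}$ and auxiliary rows, so it is unaffected by the conditioning.

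Each time $\tau$ in a selected round lies in $[u+n,L-n]$. So $H_{i^*}^\tau$ is uniform given $\mathcal C$ and all the other draws $X_t$, which include the actions of $i^*$. The probability that it equals some $H_{i^*}^{\tau'}$ with $\tau'<L$ and $|\tau-\tau'|\ge n$ is at most $L/q=o(1)$.

Suppose that none of these equalities holds and that $F=L$. By Lemma 1, the true and ideal gains in each selected round agree. The action of a selected round is played nowhere else on the cycle, so a negative gain there means that $\mu_\infty$ is not a CE. Thus $\Pr[F=L,\ \mu_\infty\text{ is a CE}\mid\mathcal C]=o(1)$, and $\Pr[\mathcal C]\le1/q$. ∎

### A.4. Results for the random playing sequence

From now on, $n\ge3$ is fixed and every player has $m$ actions. We regard the actions of different players as different objects. Put
$$r=4(n+5),\qquad D=8r+1,\qquad T=\lceil\log^2m\rceil.$$
A *class* is a closed communicating class. A profile is *confined* if at most $D$ profiles, itself included, can be reached from it. Every profile reachable from a confined profile is confined.

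**Lemma 6.** *With high probability, every class with at most $D$ profiles is a single PNE.*

**Lemma 7.** *Suppose only that the responses $b_i(e)$ are independent and take each value with probability at most $2/m$. With probability $1-O(m^{-2})$, the following holds for every initial profile and every two distinct actions, of the same player or of different players. The chain has probability at most $m^{-7/4}$ that $\mathbf A^T$ is not confined and each of the two actions appears in $\mathbf A^T$ or $\mathbf A^{T+1}$.*

**Lemma 8.** *With high probability, the stationary distribution of every class with more than $D$ profiles gives every action probability at least $1/(4nm(T+D))$.*

*Proof of Theorem 4.* Condition on responses $b$ that satisfy the three lemmas. Let $\pi$ be the stationary distribution of a class that is not a PNE. By Lemma 6, none of its profiles is confined. Fix $i$ and $a\ne a'$, and let $W=\sum_e\pi(a,e)$. By Lemma 8, $W\ge m^{-1-o(1)}$.

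Lemma 7 and stationarity give
$$\max_e\pi(a,e)\le m^{-7/4},\qquad\sum_{e:\,b_i(e)=a'}\pi(a,e)\le nm^{-7/4}.$$
Let $W'$ be the $\pi$-probability that $i$'s best response is $a$. Stationarity gives $W=(1-1/n)W+W'/n$, so $W'=W$. Considering only the steps at which $i$ is called, we obtain
$$\sum_{e:\,b_i(e)=a}\pi(a,e)\ge W/n.$$

Let $d_e$ be $U_i(a,e)-U_i(a',e)$ clipped to $[-2B,2B]$, where $B=O(\sqrt{\log m})$ is as in Section A.1. Given $b$, the $d_e$ are independent. If $b_i(e)=a$, the mean of $d_e$ is at least a positive constant, by (4). If $b_i(e)=a'$, it is at least $-2B$. Otherwise it is zero by symmetry.

So $\sum_e\pi(a,e)d_e$ has mean at least $cW$ for large $m$. Since $\sum_e\pi(a,e)^2\le Wm^{-7/4}$, Hoeffding's inequality shows that this sum is non-positive with probability at most
$$\exp\{-cWm^{7/4}/B^2\}\le\exp\{-m^{3/4-o(1)}\}.$$
Take a union bound over at most $m^n$ classes and $nm^2$ triples $(i,a,a')$. Finally, with high probability all payoffs have absolute value at most $B$, so no difference is clipped. ∎

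*Proof of Lemma 6.* For a set of profiles, let $v_i$ and $\ell_i$ be the numbers of actions and environments of player $i$ that occur in it. With indices modulo $n$, we have $\ell_i\ge v_{i+1}$.

A class with more than one element contains two profiles that differ only for some player $j$. Since $n\ge3$, they give different environments for $j+1$ with the same action of $j+2$. Hence $\ell_{j+1}>v_{j+2}$, and so $\sum_i\ell_i>\sum_iv_i$.

There are $O(m^{\sum_i v_i})$ sets of at most $D$ profiles with given $v_1,\dots,v_n$. Each is closed with probability at most $(D/m)^{\sum_i\ell_i}$. A union bound gives $O(1/m)$. ∎

*Proof of Lemma 7.* Fix the initial profile and the two target actions, and let $p(b)$ be the probability in question. Then $\mathbb E[p(b)^r]$ is the probability that $r$ independent runs of $T+1$ steps, in the same game, all succeed.

Generate the runs in turn, drawing each response when it is first needed. A draw is a *coincidence* if it returns a target action, an action of the initial profile, or an action drawn earlier. Each draw is a coincidence with conditional probability $O(T/m)$. So for large $m$, more than $2r$ coincidences occur with probability at most $m^{-2r}$.

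*Step 1: few profiles are fully explored.* A *line* of player $i$ is the set of profiles with a given environment for $i$. Each draw reveals the response on one line. Call a visited profile *saturated* if all $n$ lines through it have been revealed. We show that, as long as there have been at most $2r$ coincidences, at most $D$ profiles are saturated.

Call a profile *plain* if it was first reached by a draw that was not a coincidence. At most $2r+1$ visited profiles are not plain. A plain profile contains a new action when it is created. At that moment, its other $n-1$ lines are unrevealed and contain no other visited profile. So a line contains at most two plain profiles: the first profile visited on it, and the one produced by its own draw.

Call a draw *routine* if the previous draw was in the same run and was not a coincidence. At most $3r$ draws are not routine. A routine draw is made at the plain profile just created, on a line containing no other visited profile. Hence at most one of the other $n-1\ge2$ lines of a plain profile is revealed by a routine draw. Every saturated plain profile therefore lies on a line revealed by a non-routine draw. This leaves at most $2r+1+6r=D$ saturated profiles.

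*Step 2: a successful run escapes.* A *renewal* is a stretch of $n$ consecutive steps by $n$ different players, each of which is a draw and not a coincidence.

Suppose that the current profile is not confined and that there have been at most $2r$ coincidences. By Step 1, revealed responses lead in at most $D$ steps to an unsaturated profile. Whether such a route exists is determined by the history so far. When it exists, the run may follow it, call a player whose line is unrevealed, and then call every other player once. In the absence of coincidences, all of these last $n$ steps are draws, because each later environment contains the first new action.

A renewal thus occurs within $D+n$ steps with conditional probability at least $n^{-D-n}/2$. Split the first $T$ steps into blocks of length $D+n$. Given the earlier runs, the probability that a run succeeds, keeps the total number of coincidences at most $2r$, and has no renewal by time $T$ is at most $e^{-cT}$.

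*Step 3: after a renewal, success needs two coincidences.* Call an action *old* if it is a target, belongs to the initial profile, or was drawn before the run's first renewal. Environments revealed before that renewal contain only old actions. The profile just after it contains none.

Suppose that the rest of the run has at most one coincidence. We show by induction that the only old action that can reappear is the one returned by that coincidence. While this holds, every environment contains an action that is not old, since it has $n-1\ge2$ entries. Its response is therefore drawn during or after the renewal. So the response either is not old or is the action returned by the coincidence. In particular, the two targets cannot both appear.

Two coincidences occur in one run with conditional probability $O(T^4/m^2)$. Combining this with Step 2 and multiplying over the runs gives
$$\mathbb E[p(b)^r]\le m^{-2r}+\big(e^{-cT}+O(T^4/m^2)\big)^r\le m^{-2r+o(1)}.$$
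By Markov's inequality, $\Pr[p(b)>m^{-7/4}]\le m^{-n-5+o(1)}$. A union bound over the $O(m^{n+2})$ choices of initial profile and targets completes the proof. ∎

*Proof of Lemma 8.* Fix an action $a$ of player $i$, and let $Q=\{e:b_i(e)=a\}$. Form $b'$ from $b$ by replacing $i$'s responses on $Q$ with independent uniform actions other than $a$. Then $b'$ satisfies the hypothesis of Lemma 7. The set $Q$ is independent of $b'$ and contains each environment independently with probability $1/m$.

Let $\nu_x(e)$ be the probability that, at time $T$, the $b'$-chain started at $x$ is at a profile that is not confined for $b'$ and in which $i$ has environment $e$. An environment contains at least two actions. So with probability $1-O(m^{-2})$, we have $\nu_x(e)\le m^{-7/4}$ for all $x$ and $e$.

Given such a $b'$, if $\nu_x$ has total mass at least $1/2$, Chernoff's bound gives $\nu_x(Q)\ge1/(4m)$ except with probability $e^{-m^{3/4}/16}$. With high probability, this implication holds for all $i$, $a$ and $x$ simultaneously.

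Let $x$ belong to a class of $b$ with more than $D$ profiles. Run both chains from $x$ with the same playing sequence. They agree until $i$ is called in an environment in $Q$. At that step they *separate*, and the $b$-chain plays $a$.

If $\nu_x$ has mass at least $1/2$, the chains separate by time $T+1$ with probability at least $1/(4nm)$.

Otherwise, with probability at least $1/2$, the $b'$-chain is at a profile $z$ that is confined for $b'$ at time $T$. If the chains have not yet separated, then $z$ lies in the class of $x$ and is not confined for $b$. So some profile with $i$'s environment in $Q$ can be reached from $z$ under $b'$, in fewer than $D$ steps. The chains therefore separate by time $T+D$ with probability at least $n^{-D}/2$.

In both cases, for large $m$, the $b$-chain plays $a$ at some time in $[1,T+D]$ with probability at least $1/(4nm)$. Averaging over $x$ under the stationary distribution $\pi$ of the class gives $(T+D)\sum_e\pi(a,e)\ge1/(4nm)$. ∎
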